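# The Pareto Depth of Dyads: Continuum Limit, Gaussian Fluctuations, and the Limit of the Anomaly Score

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pareto depth analysis (PDA) detects anomalies by sorting into Pareto fronts the $n=\binom N2$ vectors of pairwise dissimilarities, or *dyads*, of $N$ samples. The existing limit theory of Pareto depth assumes independent points, and dyads are not independent. We develop the theory for dyads. With $d$ criteria, they have the same Hamilton–Jacobi limit as independent points whenever they satisfy a non-concentration bound with exponent above $d/2$, and this threshold is sharp. At second order the independent model fails. For two criteria, under regularity assumptions, the depth equals the supremum of an explicit empirical process indexed by curves, up to a uniform error $o(\sqrt N)$. When the optimal curve is unique, the fluctuations are Gaussian on the scale $n^{1/4}$, rather than Tracy–Widom on the scale $n^{1/6}$. The approximation also gives the limit of the PDA anomaly score for coordinate-difference criteria. This limit shows that PDA can be asymptotically worse than linear scalarization with every choice of positive weights.

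**Keywords:** Pareto depth, nondominated sorting, longest chain, U-statistics, central limit theorem, anomaly detection

## I. Introduction

Many anomaly detectors compare a test sample with training samples through a dissimilarity measure. When several measures are available, one can scalarize them by a weighted sum. Hsiao, Xu, Calder and Hero [1] proposed PDA as an alternative that needs no weights. Each pair of training samples gives a dyad, whose coordinates are its dissimilarities. The dyads are peeled into Pareto fronts, and a test sample is scored by the average depth of the dyads that join it to its nearest neighbors.

The analysis in [1] concerns the first front of independent points. Its authors argue that independence should be harmless, since a dyad shares a sample with only $O(N)$ others. They also argue that the advantage over scalarization should carry over to deeper fronts. This leaves two questions. Do the fronts of dyads behave like those of independent points? What does the PDA score estimate?

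Counting dependencies does not answer the first question. The depth of a point is the length of a longest chain below it, which is a maximum over exponentially many candidates. With two criteria, that chain has order $N$ dyads, comparable to the number of independent samples.

We show that independence gives the correct first-order answer above a sharp threshold. It gives the wrong fluctuations, even for the uniformly distributed data used in [1] to test the independence heuristic. Our main result identifies the correct fluctuations. Its error term is below $\sqrt N$, which is the accuracy needed for the second question. Indeed, for coordinate differences and $k$ neighbors, the test dyads have depth of order $\sqrt{kN}$, and [1] suggests $k\approx\log N$.

Section II reviews related work. Section III states the limit theorems, and Section IV applies them to anomaly detection. The proofs are in the Appendix.

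## II. Related work

### A. Nondominated sorting of independent points

The longest chain among $m$ uniform points in a $d$-dimensional box has length asymptotic to $c_dm^{1/d}$, with $c_2=2$. Bollobás and Brightwell [2] proved concentration and a rate. For $d=2$, Baik, Deift and Johansson [3] proved Tracy–Widom fluctuations of order $m^{1/6}$. Deuschel and Zeitouni [4] found the variational formula for non-uniform planar densities. Calder, Esedoḡlu and Hero [5] extended it to all dimensions and identified the Hamilton–Jacobi equation. Cook and Calder [6] proved rates of convergence.

All of these results assume independence. Abbasi, Calder and Oberman [7] built a streaming version of PDA by applying the limit for independent points to dyads. Theorem 1 justifies that step.

### B. Point processes of pairs

Hoeffding's projection [8] describes sums over pairs, but a longest chain is not such a sum. Decreusefond, Schulte and Thäle [9] give Poisson approximations for the point process of pairs in regions where pairs rarely share a sample. We use their bound in small boxes, together with Talagrand's inequality [10] and a block decomposition as in [4], [5].

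The fluctuation theorem needs boxes in which a typical sample takes part in about $\sqrt N$ dyads. There we use an interpolation with a smoothed maximum, as in Chatterjee's version of the Lindeberg method [11]. We remove samples as in the cavity method. The counting in Lemma 4 is in the spirit of Razborov's encoding proof of the switching lemma.

## III. Pareto fronts on dyads and their properties

### A. Setting

Let $X,X_1,X_2,\dots$ be i.i.d. in a standard Borel space $\mathcal X$. Let $h:\mathcal X^2\to[0,\infty)^d$ be symmetric and measurable, with $d\ge2$. The dyads are $D_{ij}=h(X_i,X_j)$, and $\mathcal D=\{D_{ij}:i<j\le N\}$. We work in a fixed window $\Omega=[0,b]^d$. Dyads outside $\Omega$ do not affect depths inside it.

For a finite set $A$, let $L(A)$ be the largest size of a chain in $A$ for the coordinatewise order. The depth function is
$$U_N(z)=L(\mathcal D\cap[0,z]).$$
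A dyad $D$ lies on the $j$th front exactly when $U_N(D)=j$.

For a box $B=[g,g']$, write $|B|$ for its volume and $\|B\|=|g'-g|_1$. A *curve* is a Lipschitz path with nondecreasing coordinates. For a bounded Borel function $\rho\ge0$, put
$$J_\rho(B)=\sup_\gamma\int\big(\rho(\gamma)\,\gamma_1'\cdots\gamma_d'\big)^{1/d}dt,$$
the supremum being over curves from $g$ to $g'$.

Suppose the law of $D_{12}$ has density $f$ on $\Omega$, and put $u(z)=J_f([0,z])$. This is the viscosity solution of $u_{z_1}\cdots u_{z_d}=f/d^d$ that describes independent points [5].

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(N^{-D})$ for every $D$.

### B. The continuum limit

**Theorem 1.** *Suppose that $f$ is Hölder continuous on $\Omega$ and that, for some $\alpha>d/2$,*
$$P\big(h(x,X)\in B\big)\le M\|B\|^{\alpha}\quad\text{for all }x\in\mathcal X\text{ and all boxes }B\subset\Omega. \tag{1}$$
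*Then there is $\kappa_0>0$ such that, w.o.p., every box $B\subset\Omega$ satisfies*
$$\big|n^{-1/d}L(\mathcal D\cap B)-c_dJ_f(B)\big|\le N^{-\kappa_0}\big(\|B\|+N^{-1/d}\big).$$
*In particular, $n^{-1/d}U_N\to c_du$ uniformly on $\Omega$, almost surely.*

No continuity or metric property of $h$ is needed. The threshold cannot be lowered.

**Proposition 1.** *For every $d\ge2$ there is a model with $f$ constant and positive, satisfying (1) with $\alpha=d/2$, in which $n^{-1/d}U_N$ does not converge to $c_du$ in probability.*

### C. Fluctuations

Now let $d=2$. We assume the following.

- **(H1)** For every $x$, the law of $h(x,X)$ has on $\Omega$ a density $q_x(z)\le M$, jointly measurable in $(x,z)$. The function $f=Eq_X$ is positive and $C^2$ on $\Omega$.
- **(H2)** For some $a\in(0,1]$, every box $B\subset\Omega$ satisfies $E(\sup_Bq_X-\inf_Bq_X)\le M\|B\|^a$.
- **(H3)** For every box $B=[g,g']\subset\Omega$ and all Borel sets $F,F'\subset B$,
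$$P(D_{12}\in F,\ D_{13}\in F',\ D_{23}\in B)\le M\frac{\|B\|}{|g'|_1}|F||F'|.$$

The last condition says that nearly equilateral triples are rare. Section IV verifies all three for coordinate differences.

For a curve $\gamma$, define
$$\Psi_\gamma(x)=\sqrt2\int\frac{q_x(\gamma)}{\sqrt{f(\gamma)}}\sqrt{\gamma_1'\gamma_2'}\,dt .$$

**Theorem 2.** *Under (H1)–(H3) there is $c>0$ such that, w.o.p.,*
$$\sup_{z\in\Omega}\Big|U_N(z)-\sup_{\gamma:\,0\to z}\sum_{i=1}^N\Psi_\gamma(X_i)\Big|\le N^{1/2-c}.$$

Let $\mathcal M(z)$ be the set of curves attaining $u(z)$, up to parametrization. Theorem 2 leads to our main result.

**Dyad Fluctuation Theorem.** *Assume (H1)–(H3). Let $\mathcal W$ be the centered Gaussian process with covariance $\operatorname{Cov}(\Psi_\gamma(X),\Psi_{\tilde\gamma}(X))$. Then, jointly for finitely many $z\in\Omega$,*
$$\frac{U_N(z)-\sqrt2\,N\,u(z)}{\sqrt N}\ \Longrightarrow\ \max_{\gamma\in\mathcal M(z)}\mathcal W(\gamma).$$
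*If $\mathcal M(z)=\{\gamma\}$, the limit is normal with mean zero and variance $\operatorname{Var}\Psi_\gamma(X)$.*

## IV. Multi-criteria anomaly detection

### A. Coordinate differences

Let $h(x,y)=(|x_1-y_1|,|x_2-y_2|)$. Let $X$ have a density $p$ that is positive and $C^2$ on $[0,1]^2$ and zero elsewhere, and take any $b<1$. Then
$$q_x(z)=\sum_{\pm,\pm}p(x_1\pm z_1,x_2\pm z_2).$$
This gives (H1), and (H2) with $a=1$.

In each coordinate, one of $D_{12},D_{13},D_{23}$ is the sum of the other two. They can therefore all lie in $[g,g']$ only if $g'\ge2g$. In that case $\|B\|\ge|g'|_1/2$, so (H3) follows from (H1). The same reasoning applies to nondegenerate Gaussian data, with any $b$.

For uniform data, $f=4(1-z_1)(1-z_2)$. At $z=(y,y)$ with $0<y\le1/2$, the Cauchy–Schwarz inequality shows that the diagonal is the only optimal curve. Along it,
$$\Psi(x)=\frac1{\sqrt2}\int_0^y\frac{\prod_{l=1}^2\big(1+\mathbf 1\{s\le x_l\le1-s\}\big)}{1-s}\,ds .$$
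This function is continuous, and four times as large at the center of the square as at a corner. Hence $U_N(z)$ has nondegenerate Gaussian fluctuations of order $n^{1/4}$. For $n$ independent points with the same product density, the fluctuations are Tracy–Widom of order $n^{1/6}$ by [3].

### B. The limit of the anomaly score

Following [1], the depth $e(z)$ of a test dyad $z$ is the first front containing a dyad that $z$ strictly dominates. The score $v_N(x)$ is the mean of the $2k$ depths $e(h(x,X_i))$, where $X_i$ runs through the $k$ nearest neighbors of $x$ in each criterion.

Let $p_1,p_2$ be the marginals of $p$, and put $F_1(y)=\int_0^yf(0,s)\,ds$ and $F_2(y)=\int_0^yf(s,0)\,ds$.

**Theorem 3.** *Let $h$ and $p$ be as in Section IV-A, and let $k\to\infty$ with $k/N\to0$. For every $x\in(0,1)^2$, in probability,*
$$\frac{v_N(x)}{\sqrt{kN}}\to S_p(x):=\frac13\sum_{l=1}^2\frac{E\big[\sqrt{F_l(|X^{(3-l)}-x_{3-l}|)}\ \big|\ X^{(l)}=x_l\big]}{\sqrt{p_l(x_l)}},$$
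*where $X^{(l)}$ is the $l$th coordinate of $X$.*

*Moreover, suppose anomalies are uniform on the square. For some such $p$, the upper limit of the area under the ROC curve (AUC) of PDA is strictly less than the limiting AUC of the $k$th-nearest-neighbor distance under every scalarization with positive weights.*

The score thus combines marginal densities with conditional spreads, and it need not rank points by their density. The scalarization gap of [1] does not imply that PDA always detects better.

## V. Conclusion

Dyads share the continuum limit of independent points above the threshold $\alpha=d/2$. For two criteria, their fluctuations are governed by the influence $\Psi_\gamma$ of single samples, and the resulting approximation determines the PDA score. We have not optimized the error exponents. The fluctuations for $d\ge3$ remain open, as do those for $d=2$ when $\operatorname{Var}\Psi_\gamma(X)=0$.

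## Appendix

### A. Preliminaries

A quantity is *negligible* if it is $O(N^{-D})$ for every $D$. We write $Y\prec y$ if $|Y|\le N^\varepsilon y$ w.o.p. for every $\varepsilon>0$. We call $Y$ *tame* if for every $D$ there is a constant $j$ with $P(Y>j)=O(N^{-D})$.

These statements are always uniform in the boxes, index sets of fixed size, and interpolation times involved. They therefore hold simultaneously over polynomially many choices. Constants $C,c>0$ do not depend on $N$, which is large.

We use four published results. In the first two, $L$ is the longest chain of a homogeneous Poisson process of total mass $m$ in a box.

- **(P1)** [2] With probability at least $9/10$, $|L-c_dm^{1/d}|\le C(1+m^{2/(3d)})$.
- **(P2)** [3, Theorem 1.2 and its Poisson version] For $d=2$ and every $p$, $E|L-2\sqrt m|^p\le C_p(1+m)^{p/6}$. By monotone changes of coordinates, this holds for every product intensity.
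- **(P3)** [9, Theorem 3.1] The total variation distance between $\mathcal D\cap B$ and a Poisson process with the same intensity is at most $CN^3E[P(D_{12}\in B\mid X_1)^2]$.
- **(P4)** [10] Let $Y$ be an integer-valued function of independent variables that changes by at most one when one variable changes. Suppose that $Y\ge j$ can always be certified by $2j$ variables. Then $P(Y\le j-y)P(Y\ge j)\le e^{-y^2/(8j)}$ for $y>0$.

### B. Proofs of Theorem 1 and Proposition 1

*Proof of Theorem 1.* Put $r=N^{-2/d+\eta}$. Since $\alpha>d/2$, we can choose $\eta\in(0,1/d)$ so that $Nr^\alpha$ and $N^3r^{d+\alpha}$ are at most $N^{-c}$.

Fix a box $B$ with $\|B\|\le2r$, and join indices $i,j$ when $D_{ij}\in B$. Some vertex has degree at least $j$ with probability at most $N(CNr^\alpha)^j$. There are $j$ vertex-disjoint two-edge paths with probability at most $(CN^3r^{d+\alpha})^j$. Every non-isolated edge lies on a two-edge path that meets a fixed maximal family of disjoint ones. So the number of non-isolated edges is tame.

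Let $L^*$ be the longest chain in $B$ whose dyads have pairwise disjoint index pairs. Then $L(\mathcal D\cap B)-L^*$ is tame, and $L^*$ satisfies the hypotheses of (P4).

The bound in (P3) is $O(N^3r^{d+\alpha})=o(1)$. Compare the Poisson process with homogeneous ones of intensities $n\min_Bf$ and $n\max_Bf$, and apply (P1). If $a$ is the Hölder exponent of $f$, then with probability at least $1/2$,
$$|L^*-c_dn^{1/d}J_f(B)|\le C\big(N^{2\eta/3}+N^\eta r^{a/d}\big).$$
By (P4) with $y=N^{2\eta/3}$, this holds w.o.p. after enlarging $C$. Hence, w.o.p.,
$$|n^{-1/d}L(\mathcal D\cap B)-c_dJ_f(B)|\le N^{-c}r. \tag{2}$$

Take a union bound over boxes with corners in $bN^{-3}\mathbb Z^d$. Rounding a box inward or outward changes $J_f$ by $O(N^{-3/d})$, by Hölder's inequality. By monotonicity, (2) therefore holds simultaneously for all boxes with $\|B\|\le r$.

Cut an arbitrary box $B$ by the hyperplanes $|z|_1\in r\mathbb Z$. An increasing sequence of points, one on each hyperplane, defines at most $\|B\|/r+2$ consecutive boxes $B_i$. The maximum of $\sum_iJ_f(B_i)$ over such sequences is $J_f(B)$. The same identity holds for $L$, with an error of at most one per box. Summing (2) completes the proof. ∎

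*Proof of Proposition 1.* Take $b=1$ and a periodic set $I\subset\mathbb N$ of density $(d-2)/(2d-2)$. Let $\nu_1$ be the law of $(t,y_2,\dots,y_d)$ with independent coordinates, where $t$ is uniform on $[0,1]$ and each $y_l$ has independent fair binary digits at positions in $I$ and zeros elsewhere. Define $\nu_0$ in the same way, with $t=0$ and the complement of $I$. Each measure gives mass $O(r^{d/2})$ to cubes of side $r$, and $\nu_0*\nu_1$ is uniform.

A sample has type $0$ with probability $\pi\le1/2$ and type $1$ otherwise. It carries a label drawn from the corresponding measure. For equal types put $h=(2,\dots,2)$. For different types, with labels summing to $(t,y_2,\dots,y_d)$, put
$$h=(t,\,t+y_2,\dots,t+y_d)\bmod1 .$$
Then $f=2\pi(1-\pi)$, and (1) holds with $\alpha=d/2$.

Fix a sample of type $0$, with label $(0,y_2,\dots,y_d)$. The displayed path in $t$ has an increasing piece of duration at least $1/d$. With $r=N^{-2/d}$, place $c/r$ cubes of side $Cr$ along this piece, in increasing order. The dyad of our sample with any other sample falls in a given cube with probability at least $cr^{d/2}=c/N$.

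Thus $U_N(1,\dots,1)\ge cN^{2/d}$ with probability tending to one, where $c$ does not depend on $\pi$. But $c_dn^{1/d}u(1,\dots,1)\le c_d\pi^{1/d}N^{2/d}$. Take $\pi$ small. ∎

### C. Proof of Theorem 2

We compare the dyads with a Poisson process whose random intensity is their Hoeffding projection. The comparison is made in blocks of size slightly above $N^{-1/4}$, and is divided into six lemmas.

**The projection.** Put
$$\bar f=\frac1N\sum_iq_{X_i},\qquad\hat f=2\bar f-f,\qquad\text{so that}\qquad n\hat f=\sum_{i<j}(q_{X_i}+q_{X_j}-f).$$
Apply Bernstein's inequality on a grid of mesh $N^{-2/a}$, and use (H2) within its cells. For $\theta\ge N^{-1/4}$ this gives
$$\sup_\Omega|\bar f-f|\prec N^{-1/2},\qquad\sup_{|y-z|_1\le\theta}|(\bar f-f)(y)-(\bar f-f)(z)|\prec N^{-1/2}\theta^{a/2}. \tag{3}$$

**Scales.** Theorem 1 applies with $\alpha=2$. Put $\kappa=\min(\kappa_0,a)/20$ and $\delta=\kappa/80$, and set
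$$r\asymp N^{-1/2+10\delta},\quad\theta\asymp N^{-1/4+\delta},\quad\beta=N^{-5\delta},\quad\tau=N^{1/4+\delta/2},\quad K=\theta/r+2.$$
We take $r$ and $\theta$ to be powers of two. The *lattice* is a square lattice whose mesh is a power of two of order $N^{-3}$. A *block* is a box $B\subset\Omega$ with lattice corners and $\|B\|\le\theta$.

**Tubes and routes.** For $y\in B$, let $y^B\in[0,1]^2$ be its coordinates relative to $B$. For $\varrho\in\{r,\theta\}$ and $\|B\|\le\varrho$, define the diagonal band
$$T_\varrho(B)=\{y\in B:\ |B|\,(y_1^B-y_2^B)^2\le N^{-\kappa}\varrho^2\},$$
taken to be empty if $|B|=0$. A *tube* is a set $T=T_r(B)$ where $B$ has lattice corners. Tubes are convex, and
$$|T|\le N^{-\kappa/2}r^2\le CN^{-1-20\delta}. \tag{4}$$

A *route* $\omega$ in a block $[g,g']$ is an increasing sequence of lattice points, called *gates*. It consists of $g$, one point on each intervening line $|z|_1\in r\mathbb Z$, and $g'$. Consecutive gates define at most $K$ tubes, and we write $T\in\omega$ for these. For a finite set $A$, put
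$$H_\omega(A)=\sum_{T\in\omega}L(A\cap T),\qquad Z(A)=\sum_\omega e^{\beta H_\omega(A)},\qquad G(A)=\beta^{-1}\log Z(A).$$
The bracket $\langle\cdot\rangle_A$ denotes the average over one or several independent routes with weights $e^{\beta H_\omega(A)}/Z(A)$.

**The interpolation.** Independently of the samples, take uniform marks $t_{ij}\in[0,1]$ and a unit Poisson process $\Pi$ on $\Omega\times[0,\infty)$. For $t\in[0,1]$ and an index set $S$, put $\hat f^S=\frac2N\sum_{i\notin S}q_{X_i}-f$ and
$$A^S=\{D_{ij}\in\Omega:\ i,j\notin S,\ t_{ij}>t\}\ \cup\ \{z:\ (z,y)\in\Pi,\ y\le tn\hat f^S(z)\}.$$
From now on $A=A^\emptyset$. At $t=0$ this is $\mathcal D\cap\Omega$. At $t=1$ it is, given the samples, Poisson with intensity $n\hat f_+$. Almost surely no point of $A$ lies on a lattice line.

The sets $A^S$ decrease as $S$ grows. Let $\mathcal F_S$ be generated by $A^S$ and the samples outside $S$. The samples in $S$ are independent of $\mathcal F_S$. Let $P^S$ be the Poisson part of $A\setminus A^S$. Given $\mathcal F_S$ and all samples, $P^S$ is Poisson with intensity at most $|S|MN$.

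We shall also use that $j$ dyads whose index pairs form a forest have joint density at most $M^j$ on $\Omega^j$. This follows from (H1) by integrating out leaves.

**Lemma 1 (sparsity).**

*(a) For fixed $|S|$, the number of points of $A\setminus A^S$ in a tube is tame.*

*(b) Fix $\varepsilon>0$ and let $s\asymp N^{-2-2\varepsilon}$. Call $y,z$ close if $|y_1-z_1||y_2-z_2|\le s$. For fixed $z_0\in\Omega$, the size of the component of $z_0$ in the closeness graph on $A\cup\{z_0\}$ is tame.*

*Proof.* Given $X_i$, the dyads $D_{ij}$ are independent, and each falls in $T$ with probability at most $M|T|$. So (a) follows from (4) and the bound on the intensity of $P^S$.

The points close to a given point fill an area $O(s\log N)\le N^{-2-\varepsilon}$. If the component contains $j$ points of $A$, we can list $j$ of them so that each is close to $z_0$ or to an earlier one. We bound the expected number of such lists, dominating the Poisson part of $A$ by an independent process of intensity $2Mn$.

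A Poisson point, or a dyad with an index not used earlier, contributes a factor $O(N^{-\varepsilon})$. Any other dyad contributes $O_j(1)$. If there are $i$ entries of the first two kinds, there are at most $2i$ indices, so $j\le3i^2$. The expectation is therefore $O_j(N^{-\varepsilon\sqrt{j/3}})$. ∎

By (b), each row or column of lattice cells contains a tame number of points. Cut a lattice box $B$ by $j$ lattice antidiagonals, and round to the lattice the places where a longest chain crosses them. Only points in $O(j)$ rows and columns are lost. Hence, for $W=L(A\cap\cdot)$,
$$0\le W(B)-\max\sum_iW(B_i)\prec j, \tag{5}$$
where the maximum is over increasing choices of one lattice point on each line, and the $B_i$ are the resulting boxes. The same holds for $W=2\sqrt nJ_{\hat f_+}$, since a row or column contributes $O(N^{-1/2})$.

**Lemma 2 (localization).** *Let $\varrho\in\{r,\theta\}$ and $B=[g,g']$, with $\|B\|\le\varrho$ and $|B|>0$. Let $W$ be the longest-chain function of a finite set, or let $W=2\sqrt nJ_\rho$. Suppose that*
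$$\big|W(B')-2\sqrt{nf(g)|B'|}\big|\le CN^{1-2\kappa}\varrho\quad\text{for all boxes }B'\subset B .$$
*Then every longest chain in $B$, or every curve whose value is within $1$ of $W(B)$, lies in $T_\varrho(B)$.*

*Proof.* A point $y$ on the chain or curve satisfies $W(B)\le W([g,y])+W([y,g'])+1$. For $y^B=(y_1,y_2)$ we have
$$\sqrt{y_1y_2}+\sqrt{(1-y_1)(1-y_2)}\le1-\tfrac12(y_1-y_2)^2.$$
Thus $\sqrt{|B|}(y_1-y_2)^2\le CN^{-2\kappa}\varrho$. Multiply by $\sqrt{|B|}\le\varrho$. ∎

The hypothesis holds w.o.p. for the dyads, by Theorem 1. If $\rho=f(g)(1+O(\theta))$ on $B$, it holds for $J_\rho$. It then also holds w.o.p. for a Poisson process of intensity $n\rho$, by (P2), monotonicity and a union bound over lattice boxes.

A block has at most $e^{CK\log N}$ routes. So (5) and Lemma 2 give, for every block $B$,
$$G(A)-L(A\cap B)\prec K/\beta\le\tau\qquad\text{for }t\in\{0,1\}. \tag{6}$$

**Lemma 3 (the Poisson endpoint).** *For each block $B$ there is a deterministic function $\psi:\mathcal X\to[0,C\theta]$ such that $\Sigma_B=\sum_i\psi(X_i)$ satisfies*
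$$2\sqrt nJ_{\hat f_+}(B)-\Sigma_B\prec\tau,\qquad\text{and, for }t=1,\qquad L(A\cap B)-\Sigma_B\prec\tau .$$

*Proof.* We may assume $|B|>0$. Let $F$ be $\log f$ in coordinates relative to $B=[g,g']$. Define a product function $f_B$ by
$$\log f_B(y)=F(0,0)+\int_0^{y_1^B}\partial_1F(s,s)\,ds+\int_0^{y_2^B}\partial_2F(s,s)\,ds .$$
The function $\log(f/f_B)$ vanishes with its gradient on the diagonal, and its mixed derivative in relative coordinates is $O(|B|)$. It is therefore $O(N^{-\kappa}\theta^2)$ on $T_\theta(B)$.

Put $\xi=2(\bar f(g)/f(g)-1)$ and $\rho_\pm=(1+\xi)(1\pm N^{-1/2-\delta})f_B$. By (3), w.o.p. we have $\rho_-\le\hat f\le\rho_+$ on $T_\theta(B)$, and all three functions equal $f(g)(1+O(\theta))$ on $B$. Lemma 2 then gives $J_{\rho_-}(B)\le J_{\hat f}(B)\le J_{\rho_+}(B)$. Given the samples, it yields the same order w.o.p. for the longest chains of the three Poisson processes, coupled through $\Pi$.

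For a product function $\rho$, the Cauchy–Schwarz inequality and its equality case give $J_\rho(B)=(\int_B\rho)^{1/2}$. Put $m=2(n\int_Bf_B)^{1/2}\le CN\theta$. Then, w.o.p.,
$$2\sqrt nJ_{\rho_\pm}(B)=m(1+\xi/2)+O(N^{1/2-\delta}\theta),$$
and the error is $O(N^{1/4})$. By (P2), the corresponding longest chains differ from these values by $\prec(N\theta)^{1/3}\le\tau$. Finally, $m(1+\xi/2)=\Sigma_B$ for $\psi(x)=m\,q_x(g)/(Nf(g))$. ∎

Next we show that an added point can matter only in a small set. For a finite set $A'$ and a tube $T$, let $V_k(A',T)$ be the set of $z\in T$ with the following property: some chain of $A'\cap T$ has at least $L(A'\cap T)-k$ points, all comparable with $z$. If $A'\subset A''$ differ by at most $j$ points in $T$, then
$$V_k(A',T)\subset V_{k+j}(A'',T),\qquad V_k(A'',T)\subset V_{k+j}(A',T). \tag{7}$$

**Lemma 4 (near-optimal sets are thin).** *For fixed $k$, we have $|V_k(A,T)|\prec r/N$.*

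*Proof.* **Step 1: freezing the intensity.** Replace $\hat f$ by $f$ in the definition of $A$. Condition on samples with $\sup|\hat f-f|\le N^{-1/2+\delta}$. On $T$, the likelihood ratio of the original Poisson part with respect to the frozen one has second moment
$$\exp\Big(tn\int_T\frac{(\hat f-f)^2}{f}\Big)\le2,$$
by (4). By (3) and the Cauchy–Schwarz inequality, it suffices to treat the frozen process. Lemma 1 holds for it with the same proof. In the rest of this proof, $A$ denotes the frozen process restricted to $T$.

**Step 2: inserting points.** Fix $m$. If $t>1/2$, let $A'=A$. If $t\le1/2$, let $A'$ be the frozen process in $T$ with $2m$ extra samples and the same Poisson part. We claim that every measurable $F\ge0$ satisfies
$$N^{2m}E\int_{T^m}F(A;\mathbf z)\,d\mathbf z\le C\,E\sum_{\mathbf z}F(A'\setminus\mathbf z;\mathbf z), \tag{8}$$
where the sum is over $m$-tuples of distinct points of $A'$.

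For $t>1/2$, this follows from Mecke's formula [12, Ch. 4]. For $t\le1/2$, keep only the tuples of dyads with disjoint index pairs. By exchangeability, their contribution is at least $cN^{2m}$ times that of one fixed pairing of the extra samples. These $m$ dyads are retained with probability at least $2^{-m}$, and their joint density is bounded below.

Condition on their values, on the first $N$ samples, and on $\Pi$ and the marks. An extra sample whose dyad is $z$ then has density $q_x(z)/f(z)\le C$ with respect to the law of $X$. Different pairs remain independent. So the extra samples produce another dyad in $T$ with probability $O(N|T|)=o(1)$. When they do not, $A'\setminus\mathbf z=A$. This proves (8).

**Step 3: counting useful rectangles.** Let $s\asymp N^{-2-2\varepsilon}$ be a power of four. Let $\mathcal R$ be the family of dyadic rectangles of area $s/256$, with sides at most $b$ and lower corner in $\Omega$. It has polynomial size, and each point lies in $O(\log N)$ of its members.

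Call $R\in\mathcal R$ *useful* for $A$ if $R\subset T$ and some chain of $A$ with at least $L(A)-k$ points is comparable with every point of $R$. Let $Y$ be the number of useful rectangles. Inserting a chain of $k+1$ points in a useful rectangle increases $L(A)$.

Fix $p$ and put $m=p(k+1)$. Split $\mathbf z$ into $p$ groups of $k+1$ points. Let $F(A;\mathbf z)$ count the sequences of useful rectangles $R_1,\dots,R_p$ such that group $i$ is a chain in $R_i$. Then $\int F\,d\mathbf z\ge cs^mY^p$.

We bound the right side of (8) by recovering the groups and rectangles from $A'$. Fix a rule that selects a longest chain of each finite set. Let $Q$ be the largest number of points of $A'$ in a member of $\mathcal R$.

As long as one group is still present, the selected chain contains a point of some group, because it is longer than $L(A'\setminus\mathbf z)$. Specify this point, the number of its group, its rectangle, and the points of that group. There are at most $CL(A')Q^{k+1}\log N$ possibilities. Remove the group and repeat. We obtain
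$$(N^2s)^{p(k+1)}EY^p\le C\,E\big(L(A')Q^{k+1}\log N\big)^p .$$
By Lemma 1(b), $Q$ is tame. Its moments are at most polynomial in $N$, so tameness makes them bounded. A chain in $T$ meets $O(r/\sqrt s)$ squares of $\mathcal R$, so $L(A')\le CQr/\sqrt s$. Since $p$ is arbitrary,
$$Y\prec N^{(2k+3)\varepsilon}Nr. \tag{9}$$

**Step 4: covering $V_k$.** We first show that a rectangle of area $s$ whose lower and upper corners lie in $T=T_r(B)$ contains a member of $\mathcal R$ that lies in $T$.

In relative coordinates, $T$ is a band $|y_1-y_2|\le w$. The sides $\alpha_1,\alpha_2$ of the rectangle satisfy $|\alpha_1-\alpha_2|\le2w$ and $\min\alpha_l\le\sqrt{s/|B|}\le w$. The range of $y_1-y_2$ on the rectangle meets $[-w,w]$ in an interval of length at least
$$\min(\max\alpha_l,\,2w)\ge(\alpha_1+\alpha_2)/4.$$
Hence some subrectangle with sides $\alpha_l/4$ lies in $T$. Every interval contains a dyadic interval at least a quarter as long, so this subrectangle contains a member of $\mathcal R$.

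Now let $z\in V_k(A,T)$, and choose a chain witnessing this. List $z$, then the points of the chain above $z$, then the upper corner of $B$.

If all consecutive entries are close, then $z$ is close to a point in the component of that corner. Otherwise, let $y<y'$ be the first consecutive entries that are not close. Shrink $[y,y']$ homothetically toward $y$ until its area is $s$. By convexity of $T$ and the preceding observation, it contains a useful rectangle $R$. The lower corner of $R$ is close to $y$. Thus $z$ is close to a point in the component of that lower corner.

By Lemma 1(b), $|V_k(A,T)|\prec(Y+1)s\log N$. Now use (9) and let $\varepsilon$ be arbitrarily small. ∎

We use Lemma 4 in the following form. Fix $k$, $|S|$, $\varepsilon$ and $D$, and put $v=N^\varepsilon r/N$. Let $\tilde V(T)=V_{k'}(A^S,T)$ if this set has area at most $v$, and let $\tilde V(T)=\emptyset$ otherwise. These sets are $\mathcal F_S$-measurable. By Lemmas 1(a) and 4 and by (7), a large constant $k'$ gives
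$$P\big(V_k(A,T)\subset\tilde V(T)\text{ for all tubes }T\big)\ge1-O(N^{-D}). \tag{10}$$
Note that $Kv\le CN^\varepsilon\theta/N$.

**Lemma 5 (removing samples).** *Put $\Delta^S_\omega=H_\omega(A)-H_\omega(A^S)$. For fixed $|S|$ and $\varepsilon>0$, the quantity $E\langle\mathbf 1\{\Delta^S>N^\varepsilon\}\rangle_A$ is negligible in every block. Moreover, for random $F_\omega\in[0,1]$,*
$$\langle F\rangle_A\le e\langle F\rangle_{A^S}+\langle\mathbf 1\{\Delta^S>1/\beta\}\rangle_A, \tag{11}$$
*and the last term has negligible expectation.*

*Proof.* Inequality (11) is deterministic and follows from $Z(A)\ge Z(A^S)$.

Put $m=\lfloor\beta^{-1/2}\rfloor$. We prove the first assertion, for all fixed $|S|$ and $\varepsilon$, for blocks whose routes have at most $m^i$ tubes. We use induction on $i$, and a bounded number of steps covers all blocks. The case $i=0$ is Lemma 1(a).

Split a route with at most $m^{i+1}$ tubes into at most $m$ consecutive pieces with at most $m^i$ tubes each. Given its end gates, a piece has the route distribution of the block that those gates span. There are polynomially many pairs of end gates. The induction hypothesis, with a small $\varepsilon$, therefore shows that the last term of (11) has negligible expectation, for every fixed $|S|$.

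It remains to improve the threshold $1/\beta$ to $N^\varepsilon$, where we may assume $\varepsilon<1/10$. Put $V(\omega)=\bigcup_{T\in\omega}V_0(A,T)$. This set contains the longest chains of the tubes, so $\Delta^S_\omega$ is at most the number of points of $A\setminus A^S$ in $V(\omega)$.

Fix $p$. If $\Delta^S_\omega>N^\varepsilon$, then $V(\omega)$ contains either $p$ points of $P^S$, or dyads $D_{lj_1},\dots,D_{lj_p}$ with $l\in S$ and distinct $j_1,\dots,j_p\notin S$.

For fixed indices in the second case, apply (10) and (11) with $S'=S\cup\{j_1,\dots,j_p\}$, and condition on $\mathcal F_{S'}$. The resulting probability is at most $e(MKv)^p+O(N^{-D})$. Summing over the indices gives $C(N^\varepsilon\theta)^p+O(N^{p-D})$. The first case has the same bound, using $S'=S$ and the intensity of $P^S$. Take $p$, and then $D$, large. ∎

For a block $B=[g,g']$, put
$$\lambda_B=\frac{\theta}{\max(|g'|_1,\theta)},\qquad\tau_B=\frac{\tau\lambda_B}\theta.$$
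Then $\|B\|/|g'|_1\le\lambda_B$, $\lambda_B\ge c\theta$ and $\tau_B\ge c\tau\ge1/\beta$.

**Lemma 6 (comparison).** *For every block, $L(\mathcal D\cap B)-\Sigma_B\prec\tau_B$.*

*Proof.* Fix an integer $p$, and put
$$\varphi(y)=\big(1+(y/\tau_B)^2\big)^p,\qquad\Phi=\varphi\big(G(A)-\Sigma_B\big).$$
We have $|\varphi^{(j)}|\le C\varphi/\tau_B^j$. A shift of the argument by $O(\tau_B)$ changes $\varphi$ by a bounded factor.

All moments of $\Phi$, and of its variants below, are at most polynomial in $N$. We may therefore discard events of probability $O(N^{-D})$, with $D$ large in terms of $p$. The errors this causes are written $O(N^{-3})$.

At $t=1$, (6) and Lemma 3 give $E\Phi\le CN$. We shall prove that
$$\Big|\frac d{dt}E\Phi\Big|\le E\Phi. \tag{12}$$
Then $E\Phi\le CN$ at $t=0$ too. Since $p$ is arbitrary, Markov's inequality and (6) give the lemma.

**Step 1: cancellation.** Write $A^{12}=A^{\{1,2\}}$. For $z\in\Omega$, define
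$$Q_0=\{z\},\quad Q_1=A^{\{2\}}\setminus A^{12},\quad Q_3=A\cap\{D_{12}\},\quad Q_2=A\setminus(A^{\{2\}}\cup Q_3).$$
For $\sigma\in\{0,1\}^4$, put
$$A_\sigma=A^{12}\cup\bigcup_{i:\,\sigma_i=1}Q_i,\qquad\Phi_\sigma=\varphi\Big(G(A_\sigma)-\sigma_1\psi(X_1)-\sigma_2\psi(X_2)-\sum_{i\ge3}\psi(X_i)\Big).$$
Let $\nabla_i$ be the difference in $\sigma_i$. Put $w=q_{X_1}+q_{X_2}-f$, and define on $\Omega$ the signed measure
$$\zeta(dz)=w(z)\,dz-\delta_{D_{12}}(dz).$$

Given the samples, differentiate in $t$, using Russo's formula for the marks and the Poisson perturbation formula [12, Ch. 19] for $\Pi$. By (3) we may replace $\hat f_+$ by $\hat f$. Exchangeability then gives
$$\frac1n\frac d{dt}E\Phi=E\!\int\nabla_0\Phi_{(\cdot,1,1,0)}\,\zeta(dz)+E\!\int\nabla_0\nabla_3\Phi_{(\cdot,1,1,\cdot)}\,w\,dz+O(N^{-3}). \tag{13}$$

The key identity is
$$E[\zeta\mid X_1]=E[\zeta\mid X_2]=0.$$
Take $\sigma_3=0$. If $\sigma_2=0$, then $\Phi_\sigma$ does not involve $X_2$, so its integral against $\zeta$ has mean zero.

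If $(\sigma_1,\sigma_2)=(0,1)$, restrict to the event $\hat f^{\{1,2\}}\ge0$. This event holds w.o.p. and does not involve $X_1$ or $X_2$. On it, $A^{12}\cup Q_2$ has the same law as $A^{\{1\}}$, given the samples. That law does not involve $X_1$, so the integral again has mean zero.

Up to a negligible error, the first term of (13) therefore equals
$$E\int\nabla_0\nabla_1\nabla_2\Phi_{(\cdot,\cdot,\cdot,0)}\,\zeta(dz). \tag{14}$$

**Step 2: mixed differences.** By Lemma 1(a), we may assume that $A\setminus A^{12}$ has fewer than $k$ points in every tube, for a large constant $k$. By Lemma 5, we may assume that
$$Z(A^{12})/Z(A)=\big\langle e^{-\beta\Delta^{\{1,2\}}}\big\rangle_A\ge1/3.$$

A longest chain of $A_\sigma\cap T$ has at least $L(A\cap T)-k$ points of $A$, so it lies in $V_k(A,T)$. Put $\chi_i(T)=\mathbf 1\{Q_i\cap V_k(A,T)\ne\emptyset\}$. If $\chi_i(T)=0$, then $L(A_\sigma\cap T)$ does not depend on $\sigma_i$. In all cases it varies by at most $k$.

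Extend $H_\omega(A_\sigma)$ multilinearly to $\sigma\in[0,1]^4$, and use this extension to define $G$ and $\Phi_\sigma$ on the cube. For every nonempty set $I$ of variables,
$$|\partial_IH_\omega|\le C\sum_{T\in\omega}\prod_{i\in I}\chi_i(T).$$
Also $H_\omega(A^{12})\le H_\omega(\sigma)\le H_\omega(A)+1$, unless $z$ is a gate, which is a null case. It follows that the route weights at $\sigma$ are at most $C$ times those for $A$. The argument of $\varphi$ varies by $O(1/\beta)$, so $\Phi_\sigma\le C\Phi$.

The derivative $\partial_IG$ is a sum over partitions of $I$. A partition into $I_1,\dots,I_j$ contributes $\beta^{j-1}$ times the joint cumulant of $\partial_{I_1}H,\dots,\partial_{I_j}H$ under the route weights. Each derivative of $\varphi$ after the first contributes a factor $1/\tau_B\le\beta$. So, for $|I|\in\{2,3\}$, the only term of $\partial_I\Phi_\sigma$ without a factor $\beta$ is $\varphi'$ times the mean of $\partial_IH$. Integrating over the variables in $I$ gives
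$$|\nabla_I\Phi|\le\frac{C\Phi}{\tau_B}\Big\langle\sum_{T\in\omega}\prod_{i\in I}\chi_i(T)+\beta\prod_{i\in I}(n_i+\theta_i)\Big\rangle_A. \tag{15}$$
Here $n_i$ is the sum of $\chi_i(T)$ over the tubes of three independent routes. The terms $\theta_1=\theta_2=\theta$ account for $\psi$, and $\theta_0=\theta_3=0$.

**Step 3: expectations.** Take $I=\{0,1,2\}$ in (15). Use $|\zeta|\le3M\,dz+\delta_{D_{12}}$ and, for $i=1,2$,
$$\chi_i(T)\le\sum_{j\ge3}\mathbf 1\{D_{ij}\in V_k(A,T)\}+\#\{\text{Poisson points of }Q_i\text{ in }V_k(A,T)\}.$$
Expand the products. Each term involves at most two further samples, through $D_{1j}$ and $D_{2l}$. Let $S$ consist of $1$, $2$ and these indices.

By Lemma 5, as in Step 2, $\Phi$ is w.o.p. within constant factors of the $\mathcal F_S$-measurable variable
$$\varphi\Big(G(A^S)-\sum_{i\notin S}\psi(X_i)\Big).$$
Replace $\Phi$ by this variable. Replace $V_k$ by $\tilde V$ using (10), and $\langle\cdot\rangle_A$ by $C\langle\cdot\rangle_{A^S}$ using (11). Then condition on $\mathcal F_S$ and fix the routes.

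The dyads in the term form a forest, unless $z=D_{12}$ and $j=l$. The Poisson points of $Q_1$ and $Q_2$ are distinct points of $P^S$. Outside that exceptional case, $\chi_0$ thus contributes a factor $Cv$ per tube. Each of $\chi_1,\chi_2$ contributes $CNv$ per tube, after summation over its index.

In the exceptional case, retain only $D_{2j}\in B$ from the condition on $D_{2j}$. Almost surely this dyad lies in at most one tube of each route. By (H3), the contribution is at most $CN\lambda_Bv^2$ for each pair of tubes for $D_{12}$ and $D_{1j}$, after summation over $j$.

Thus (14) is at most, in absolute value,
$$\frac{CE\Phi}{\tau_B}\Big[Kv(Nv)^2+KN\lambda_Bv^2+\beta Kv(KNv+\theta)^2+\beta N\lambda_B(Kv)^2\Big]+O(N^{-3}).$$
The same argument with $I=\{0,3\}$ bounds the second term of (13), with $Kv^2+\beta(Kv)^2$ in the brackets.

Finally, use $1/K\le\beta$, $Kv\le CN^\varepsilon\theta/N$ and $\theta\le C\lambda_B$. We get
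$$\Big|\frac d{dt}E\Phi\Big|\le CN^{3\varepsilon}\frac{\beta N\theta^3}{\tau}E\Phi+O(N^{-1})\le CN^{3\varepsilon-5\delta/2}E\Phi+O(N^{-1}).$$
Since $\Phi\ge1$, the choice $\varepsilon=\delta/2$ proves (12). ∎

*Proof of Theorem 2.* Rounding $z$ down to the lattice changes $U_N(z)$ and $2\sqrt nJ_{\hat f_+}([0,z])$ by $\prec1$. So let $z$ be a lattice point.

Cut $[0,z]$ by the lines $|y|_1\in\theta\mathbb Z$, and apply (5) to both quantities. By Lemmas 3 and 6, their values on a block differ by $\prec\tau_B$, simultaneously for all blocks. The $i$th block of any sequence has $\lambda_B\le2/i$. Therefore
$$\sup_z\big|U_N(z)-2\sqrt nJ_{\hat f_+}([0,z])\big|\prec\frac\tau\theta\log N\asymp N^{1/2-\delta/2}\log N .$$
By (3), $\sqrt{\hat f_+}-\bar f/\sqrt f\prec N^{-1}$ uniformly on $\Omega$. Also $2\sqrt n=\sqrt2N+O(1)$. Hence $2\sqrt nJ_{\hat f_+}([0,z])$ differs from $\sup_\gamma\sum_i\Psi_\gamma(X_i)$ by $\prec1$. The theorem follows with $c=\delta/3$. ∎

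### D. Proof of the Dyad Fluctuation Theorem

For a bounded Borel function $\rho$, put
$$\ell_\gamma(\rho)=\sqrt2\int\rho(\gamma)f(\gamma)^{-1/2}\sqrt{\gamma_1'\gamma_2'}\,dt,\qquad\Theta_z(\rho)=\sup_{\gamma:\,0\to z}\ell_\gamma(\rho).$$
The map $\Theta_z$ is Lipschitz for the supremum norm, and $\Theta_z(f)=\sqrt2u(z)$. Theorem 2 gives $U_N(z)=N\Theta_z(\bar f)+o_P(\sqrt N)$.

By (H1) and (H2), the class $\{x\mapsto q_x(z):z\in\Omega\}$ has polynomial $L^2$ bracketing numbers and is Hölder continuous in $L^2$. By [13, Theorem 19.5], $\sqrt N(\bar f-f)$ converges weakly, in the supremum norm, to a continuous Gaussian field $\mathbb G$. The process $\ell_\gamma(\mathbb G)$ has the law of $\mathcal W$.

We next prove a compactness property. Parametrize curves by $|\gamma(t)|_1=t$, and write $y=\gamma_1'\in[0,1]$. From a maximizing sequence for $\ell_\gamma(f)$, extract a subsequence with $\gamma^j\to\gamma$ uniformly and $y^j\to y$ weakly in $L^2$.

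The function $\sqrt{y(1-y)}+y^2$ is concave on $[0,1]$, so its integral against $\sqrt{f(\gamma)}\,dt$ is weakly upper semicontinuous. Since the sequence is maximizing, this gives
$$\limsup_j\int\sqrt{f(\gamma)}\,(y^j)^2dt\le\int\sqrt{f(\gamma)}\,y^2dt .$$
Hence $y^j\to y$ strongly. It follows that $\gamma\in\mathcal M(z)$, and that $\ell_{\gamma^j}(\rho)\to\ell_\gamma(\rho)$ for every continuous $\rho$.

Apply this to curves within $\varepsilon^2$ of the supremum $\Theta_z(f+\varepsilon\rho)$. For continuous $\rho$ we obtain
$$\lim_{\varepsilon\downarrow0}\frac{\Theta_z(f+\varepsilon\rho)-\Theta_z(f)}\varepsilon=\max_{\gamma\in\mathcal M(z)}\ell_\gamma(\rho).$$
Since $\Theta_z$ is Lipschitz, the limit is unchanged if $\rho$ is replaced by functions converging uniformly to $\rho$. The extended continuous mapping theorem [13, Theorem 18.11] completes the proof. ∎

### E. Proof of Theorem 3

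Fix $x$, and choose $b<1$ larger than every $x_l$ and $1-x_l$. All test dyads then lie in $\Omega$. Let $(a_j,b_j)$ be the dyad formed with the $j$th nearest neighbor in the first criterion. The law of large numbers for order statistics gives
$$\max_{j\le k}\Big|\frac{2Np_1(x_1)a_j}k-\frac jk\Big|\to0\quad\text{in probability.}$$
Given the first coordinates of the samples, the $b_j$ are independent. Uniformly in $j\le k$, their laws approach that of $|X^{(2)}-x_2|$ given $X^{(1)}=x_1$.

If $z_1=O(k/N)$, then $f(y)=f(0,y_2)(1+o(1))$ on $[0,z]$. Hence $u(z)=(1+o(1))\sqrt{z_1F_1(z_2)}$. Theorem 2 and (3) give, uniformly over such $z\in\Omega$,
$$U_N(z)=N\sqrt{2z_1F_1(z_2)}+o_P(\sqrt{kN}). \tag{16}$$

To pass from $U_N$ to $e$, fix a small $\eta>0$ and use a grid of boxes with sides $\eta k/N$ and $\eta$. Only boundedly many boxes are relevant. By (H1), the number of dyads in each has mean of order $kN$ and variance $O(k^2N)$. So all are occupied with probability tending to one. On that event, each test dyad satisfies
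$$U_N(z)\le e(z)\le U_N\big(z+(2\eta k/N,\,2\eta)\big).$$
Since $\eta$ is arbitrary, (16) also holds for $e$ at the test dyads.

Averaging over $j\le k$ produces the factor $\int_0^1\sqrt s\,ds=2/3$. Averaging over the two criteria then gives $S_p(x)$.

For uniform $p$, the formula becomes $S_p(x)=\frac{\sqrt2}3\big(\Gamma(x_1)+\Gamma(x_2)\big)$, where
$$\Gamma(y)=\int_0^1\sqrt{2|s-y|-|s-y|^2}\,ds.$$
For $y<1/2$ we have $\Gamma'(y)=\sqrt{2y-y^2}-\sqrt{1-y^2}<0$. Thus $S_p(x')<S_p(x'')$ for $x'=(\frac12,\frac12)$ and $x''=(\frac14,\frac14)$.

Now take $p$ proportional to $1+\varepsilon|x-x'|^2$. For small $\varepsilon>0$, continuity gives $S_p(x')<S_p(x'')$, while $p(x')<p(x'')$. Both inequalities persist on neighborhoods of these points.

Against uniform anomalies, with ties counted one half, the expected AUC of a score $v$ is
$$\frac12+\frac14\iint E\big[\operatorname{sgn}(v(y)-v(x))\big]\,\big(p(x)-p(y)\big)\,dx\,dy .$$
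For any positive weights, the $k$th-neighbor distance $R_k(x)$ satisfies $NR_k(x)^2/k\to C/p(x)$ in probability, with $C$ depending only on the weights. Its AUC therefore tends to the largest possible value,
$$\frac12+\frac14\iint|p(x)-p(y)|\,dx\,dy.$$
PDA has the opposite limiting sign on a set of pairs of positive measure. The upper limit of its AUC is strictly smaller. ∎

## References

[1] K.-J. Hsiao, K. S. Xu, J. Calder and A. O. Hero III, "Multi-criteria similarity-based anomaly detection using Pareto depth analysis," arXiv:1508.04887, 2015.

[2] B. Bollobás and G. Brightwell, "The height of a random partial order: concentration of measure," *Ann. Appl. Probab.*, vol. 2, 1992.

[3] J. Baik, P. Deift and K. Johansson, "On the distribution of the length of the longest increasing subsequence of random permutations," *J. Amer. Math. Soc.*, vol. 12, 1999.

[4] J.-D. Deuschel and O. Zeitouni, "Limiting curves for i.i.d. records," *Ann. Probab.*, vol. 23, 1995.

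[5] J. Calder, S. Esedoḡlu and A. O. Hero, "A Hamilton–Jacobi equation for the continuum limit of nondominated sorting," *SIAM J. Math. Anal.*, vol. 46, 2014.

[6] B. Cook and J. Calder, "Rates of convergence for the continuum limit of nondominated sorting," arXiv:2006.05953, 2020.

[7] B. Abbasi, J. Calder and A. M. Oberman, "Anomaly detection and classification for streaming data using PDEs," arXiv:1608.04348, 2016.

[8] W. Hoeffding, "A class of statistics with asymptotically normal distribution," *Ann. Math. Statist.*, vol. 19, 1948.

[9] L. Decreusefond, M. Schulte and C. Thäle, "Functional Poisson approximation in Kantorovich–Rubinstein distance with applications to U-statistics and stochastic geometry," *Ann. Probab.*, vol. 44, 2016.

[10] M. Talagrand, "Concentration of measure and isoperimetric inequalities in product spaces," *Publ. Math. IHÉS*, vol. 81, 1995.

[11] S. Chatterjee, "A simple invariance theorem," arXiv:math/0508213, 2005.

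[12] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[13] A. W. van der Vaart, *Asymptotic Statistics*. Cambridge University Press, 1998.
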